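# Piecewise smooth functions as smooth compositions of max-type functions: the dimension threshold

Claude

*Autonomous unpublished manuscript*

It is shown that, for each finite $s\ge1$, every continuous selection of finitely many $C^{4s}$ functions of two variables is locally a $C^s$ composition of maxima of $C^s$ functions. No nondegeneracy assumption is needed. In three variables no degree of smoothness of the pieces gives such a result for $s\ge 9$. We construct a continuous selection of four $C^\infty$ functions on $R^3$ that cannot be obtained, near the origin, by finitely many maxima and $C^9$ compositions. Thus the smooth analogue of the Pierce–Birkhoff conjecture holds locally for all finite orders $s$ exactly in dimensions one and two.

AMS subject classification. Primary: 49J52. Secondary: 26B40, 14P10.

KEY WORDS: Nondifferentiable optimization, Piecewise smooth functions, Max-type functions, Max-min representation, Pierce–Birkhoff conjecture.

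## 1. Introduction

We study the functions on $R^N$ that can be written as

$$f(x)=\tilde f(x,h_1(x),\dots,h_M(x)),\qquad h_i(x)=\max\{h_{ji}(x):j\in J_i\}, \tag{1.1}$$

where the sets $J_i$ are finite and the functions $\tilde f$ and $h_{ji}$ are of class $C^s$. We call $f$ *$C^s$-representable* at a point if it has the form (1.1) near that point. Kiwiel [7] gave a feasible directions method for problems whose objective and constraint have this form with $s=1$, and extended it to pointwise maxima of such functions. The abs-normal forms of Griewank and Walther [5], for which second order optimality conditions are available, allow arbitrary nesting of smooth operations and maxima. Locally all these classes coincide (see Lemma 2.1).

A continuous function $f$ is a *continuous selection* of $f_1,\dots,f_m$ if $f(x)\in\{f_1(x),\dots,f_m(x)\}$ for every $x$. It is *piecewise $C^r$* if it is locally a continuous selection of finitely many $C^r$ functions [13]. Every function (1.1) is piecewise $C^s$. We ask about the converse: if the pieces of a function are smooth enough, must it have the form (1.1)? The difficulty is that a selection carries no formula telling which piece is active. Its pieces may be tangent to one another, and its regions may have infinitely many components.

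Several related results are known. Continuous selections of affine functions are max-min combinations of their pieces [1], [13]. By a change of coordinates this covers smooth selections with affinely independent active gradients. Selections of functions with Lipschitz gradients are differences of convex functions (see [12]), but this does not give (1.1). For polynomial pieces our question corresponds to the Pierce–Birkhoff conjecture [3], [6], which asserts that every continuous piecewise polynomial function is a max-min of polynomials. Mahé [11] proved it for $N\le2$, and Lai and Lim [8] proved it for polyhedral partitions. Recently Lai, Lim and Ren [9] disproved it by a piecewise quadratic function of thirty variables. They also report counterexamples in as few as five variables.

This paper locates the dimension in which the smooth problem changes its answer. We prove two results.

* For $N=2$ and every finite $s\ge1$, each piecewise $C^{4s}$ function is $C^s$-representable at every point (Theorem 2.5).
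* For $N=3$ there is a continuous selection of four $C^\infty$ functions that is not $C^9$-representable at the origin (Theorem 3.4).

Our proofs borrow from the polynomial theory, but differ from it in two respects. First, like Mahé, we use a form of Thom's lemma along parallel lines, together with linear cuts. A smooth selection may need infinitely many cuts at infinitely many scales, and the main task is to assemble them into finitely many smooth functions. The scales are chosen as in Fefferman and Phong [4]. Secondly, as in [9], our counterexample comes from scaling and from a variety near which polynomials of bounded degree cannot tell two regions apart. To work in three variables this variety must be a space curve. We obtain one from the resultant of a cubic and a sextic. The criterion of separating pairs of points, which underlies both proofs, goes back to the theory of the polynomial conjecture; see [10].

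The planar representation is derived in Section 2, and the counterexample is constructed in Section 3. Section 4 contains consequences, including some for polynomials. Section 5 lists what remains open.

We write $|\cdot|$ for the Euclidean norm, $B(x,\rho)$ for the closed ball and $\partial_e$ for the derivative along $e$. The norm of the $l$-th derivative as a multilinear form is $\|D^l\varphi\|$. A *max-min* of a finite family of functions is a finite maximum of finite minima of its members.

## 2. Derivation of the representation

We begin with a normal form for (1.1). It is the elementary smooth counterpart of a fact from [6].

**LEMMA 2.1.** *Let $1\le s\le\infty$. The following properties of $f$, each required near a given point, are equivalent:*

(a) *$f$ has the form (1.1) with $C^s$ data;*

(b) *$f$ is obtained from the coordinate functions by finitely many maxima and compositions with $C^s$ functions;*

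(c) *$f$ is a difference of two finite maxima of $C^s$ functions;*

(d) *$f$ is a max-min of finitely many $C^s$ functions.*

P r o o f. Clearly (c) implies (a), and (a) and (d) imply (b). Also (c) implies (d), since $\max_iu_i-\max_jv_j=\max_i\min_j(u_i-v_j)$.

It remains to show that the class (c) is closed under the operations in (b). For maxima, use
$$\max\{u-v,u'-v'\}=\max\{u+v',u'+v\}-(v+v').$$
A $C^s$ function of members of the class has the form $\Psi(h_1,\dots,h_M)$ with $h_i=\max_jh_{ji}$. After a cutoff we may assume $\Psi\in C^s(R^M)$. Take a cube containing the vectors $(h_{j_11}(x),\dots,h_{j_MM}(x))$ for all choices of indices and all $x$ near the given point. For large $c>0$ the function $\Psi_c(y)=\Psi(y)+c\sum_iy_i$ is nondecreasing in each variable on this cube. Hence
$$\Psi(h_1,\dots,h_M)=\max_{j_1,\dots,j_M}\Psi_c(h_{j_11},\dots,h_{j_MM})-c\sum_ih_i ,$$
which is of the form (c). ∎

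For the rest of this section fix a finite $s\ge1$ and a closed disc $D\subset R^2$, and put $n=2s$. The representation will follow from a separation problem. Given $\varphi_1,\dots,\varphi_k\in C^{4s}(R^2)$, let
$$\varphi=\min_i\varphi_i,\qquad \Omega=\{x\in D:\varphi(x)>0\}.$$
Suppose that $\Omega$ is partitioned into two relatively open sets $\Omega_+$ and $\Omega_-$, which we call *colours*. We seek a finite family $\mathcal H\subset C^s(R^2)$ such that

$$\text{for all } a\in\Omega_+,\ b\in\Omega_-\ \text{ some } h\in\mathcal H \text{ satisfies }\ h(a)\ge\varphi(a),\ \ h(b)\le0. \tag{2.1}$$

Multiplying all $\varphi_i$ by one positive constant, we may assume that $\|D^l\varphi_i\|\le1$ on $D$ for $0\le l\le4s$.

Points $a,b$ of opposite colours satisfy

$$\max\{\varphi(a),\varphi(b)\}\le|a-b|^2. \tag{2.2}$$

Indeed, the segment $[a,b]$ leaves $\Omega$. So some $\varphi_i$ has a nonpositive interior minimum on it, and Taylor's formula at that minimum gives (2.2).

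Fix a set $E$ of $k(n-1)+2$ pairwise nonparallel unit vectors, and a number $\eta\in(0,1]$ to be chosen below. To each $b\in\Omega$, each $i$ and each $e\in E$ we attach a *chain* of functions

$$\psi_0=\varphi_i,\qquad \psi_j=\partial_e\psi_{j-1}+c_j\psi_{j-1},\quad j=1,\dots,n-1. \tag{2.3}$$

Here $c_j\in\{\eta,-\eta\}$ is chosen so that the two terms on the right do not have opposite signs at $b$. Thus $|\psi_j(b)|\ge\eta|\psi_{j-1}(b)|$.

Let $\Psi(b)$ consist of the members of all these chains, each multiplied by its sign at $b$. Then

$$\psi(b)\ge\eta^{n-1}\varphi(b)\qquad\text{for all }\psi\in\Psi(b). \tag{2.4}$$

Only finitely many sets $\Psi=\Psi(b)$ can occur. For each of them put
$$U_\Psi=\{x\in D:\psi(x)>0\text{ for all }\psi\in\Psi\}\subset\Omega .$$
Every $\psi\in\Psi$ is of class $C^n$, with $\|D^n\psi\|\le2^{n-1}$ on $D$.

**LEMMA 2.2.** *There exist $\eta,\gamma\in(0,1]$, depending only on $k$ and $s$, with the following property. For each $b\in\Omega$ there are two vectors $e\in E$ such that any two points of $U_{\Psi(b)}\cap B(b,\gamma\varphi(b)^{1/n})$ lying on a common line parallel to $e$ have the same colour.*

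P r o o f. A binary form of degree $j\le n-1$ that vanishes at $n$ pairwise nonparallel vectors is zero. By equivalence of norms there is therefore $\theta\in(0,1]$ such that every symmetric $j$-linear form $Q$ on $R^2$, $j\le n-1$, satisfies $|Q(e,\dots,e)|\ge\theta\|Q\|$ for all but at most $n-1$ vectors $e\in E$. Put $\gamma=\theta/4$, and choose $\eta$ so that $3[(1+\eta)^{n-1}-1]<\theta/2$.

Fix $i$ and let
$$\rho=\max_{0\le l<n}\|D^l\varphi_i(b)\|^{1/(n-l)},$$
the maximum being attained at $l=j$. Then $\varphi(b)^{1/n}\le\rho\le1$. For $x\in D\cap B(b,\gamma\rho)$ and $l<n$, Taylor's formula gives
$$\|D^l\varphi_i(x)-D^l\varphi_i(b)\|\le\sum_{\nu=1}^{n-l}\rho^{\,n-l-\nu}\frac{(\gamma\rho)^\nu}{\nu!}\le2\gamma\rho^{\,n-l}.$$
In particular $\|D^l\varphi_i(x)\|\le3\rho^{\,n-j}$ for $l<j$.

The function $\psi_j$ in (2.3) is $\partial_e^j\varphi_i$ plus a combination of derivatives of lower order. The absolute values of the coefficients in this combination have sum at most $(1+\eta)^{n-1}-1$. Hence, for all but at most $n-1$ vectors $e\in E$,
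$$|\psi_j(x)|\ge\big(\theta-2\gamma-3[(1+\eta)^{n-1}-1]\big)\rho^{\,n-j}>0\quad\text{on } D\cap B(b,\gamma\rho).$$
At least two vectors of $E$ have this property for every $i$.

Let $e$ be one of them, and consider a segment parallel to $e$ with both ends in $U_{\Psi(b)}\cap B(b,\gamma\varphi(b)^{1/n})$. Parametrize it by arc length $\tau$ in the direction $e$. If $\psi_l$, $l\ge1$, has no zero on the segment, then $\exp(c_l\tau)\psi_{l-1}$ is monotone on it. Since $\psi_{l-1}$ has the same strict sign at both ends, it has no zero either. Descending from $l=j$, we find that $\varphi_i>0$ on the segment, for every $i$. So the segment lies in $\Omega$ and has one colour. ∎

We fix these $\eta$ and $\gamma$, and select two such directions for each $b$. Choose $C\ge1$ so that
$$|v|\le C(|\ell_1(v)|+|\ell_2(v)|)$$
whenever $\ell_1,\ell_2$ are linear functionals of norm one whose kernels are spanned by distinct members of $E$. Then choose $\kappa>0$ with

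$$110\kappa\le\gamma,\qquad(72\kappa)^n<\eta^{n-1}, \tag{2.5}$$

and put $\lambda(b)=\kappa\varphi(b)^{1/n}$.

A *close pair* $(a,b)$ consists of points of opposite colours, in either order, such that
$$\varphi(a)\le\varphi(b),\qquad C|a-b|\le\lambda(b).$$
We say that $h$ *separates* $a$ and $b$ if $h(a)h(b)\le0$ and at least one of the inequalities $|h(a)|\ge\varphi(a)$, $|h(b)|\ge\varphi(b)$ holds.

We need one standard fact from semialgebraic geometry.

(S) *Let $W\subset R^2$ be defined by a given number of polynomial inequalities of given degrees, and let $x^0\in R^2$. Then $W$ is the union of at most $M$ subsets with the following property: any two points $x,x'$ of one subset are joined by a path in $W\cap B(x^0,\max\{|x-x^0|,|x'-x^0|\})$. The bound $M$ depends only on the number and the degrees of the inequalities.*

To see this, take a cylindrical decomposition [2] of the set $\{(|x-x^0|^2,x):x\in W\}\subset R^3$. The number of cells is bounded as stated. Each cell is homeomorphic to the product of a point or an interval with an open cube, by a map that preserves the first coordinate.

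**LEMMA 2.3.** *There is a finite family in $C^s(R^2)$ such that every close pair is separated by one of its members.*

P r o o f. If $(a,b)$ is close and $a\notin U_{\Psi(b)}$, then by (2.4) it is separated by $\eta^{1-n}\psi$ for some $\psi\in\Psi(b)$. There are finitely many such functions.

Now let $a\in U_{\Psi(b)}$. By Lemma 2.2 and (2.5), $a-b$ is parallel to neither of the two directions selected for $b$. So there are functionals $\ell_1,\ell_2$ of norm one, with these directions as kernels, such that $\ell_1(a-b)>0$ and $\ell_2(a-b)>0$. Call $(\Psi(b),\ell_1,\ell_2)$ the *type* of the pair. There are finitely many types, so it suffices to treat one of them.

Fix a type $(\Psi,\ell_1,\ell_2)$, and write $U=U_\Psi$ and $\ell=\ell_1+\ell_2$. Let $X$ be the set of second members of close pairs of this type.

*Step 1 (One cut).* For $b\in X$, let $Z(b)$ be the path component of $b$ in $U\cap B(b,108\lambda(b))$. Define the point $p=p(b)$ by
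$$\ell_i(p)=\sup\ell_i(Z(b)),\qquad i=1,2.$$
Say that $b$ *covers* $b'\in X$ if $b'\in Z(b)$ and $\varphi(b')\le2\varphi(b)$. In that case $\lambda(b')\le2\lambda(b)$.

Suppose that $b$ covers $b'$, and let $(a',b')$ be any close pair of our type. Then $a'\in U\cap B(b,110\lambda(b))$, and the colour of $a'$ is opposite to that of $Z(b)$. By Lemma 2.2 and (2.5), $\ell_i(a')$ does not belong to the interval $\ell_i(Z(b))$. This interval contains $\ell_i(b')$, and $\ell_i(b')<\ell_i(a')$. Therefore

$$\ell_i(b')\le\ell_i(p)\le\ell_i(a'),\qquad i=1,2. \tag{2.6}$$

It follows that $|a'-p|$ and $|b'-p|$ are at most $C\ell(a'-b')\le2C|a'-b'|\le4\lambda(b)$.

Fix $\chi\in C^\infty(R^2)$ equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. Put
$$h_b(x)=4C\varphi(b)^{1/2}\,\ell(x-p)\,\chi\!\left(\frac{x-p}{4\lambda(b)}\right).$$
By (2.6) we have $h_b(b')\le0\le h_b(a')$. By (2.2),
$$h_b(a')-h_b(b')\ge4\varphi(b)^{1/2}|a'-b'|\ge4\varphi(b)^{1/2}\varphi(b')^{1/2}\ge2\varphi(b').$$
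Since $\varphi(b')\ge\varphi(a')$, the function $h_b$ separates $a'$ and $b'$.

The point $b$ covers itself, so $|b-p|\le4\lambda(b)$. Hence the ball $S(b)=B(b,12\lambda(b))$ contains the support of $h_b$, as well as $a'$ and $b'$. Finally, $\varphi(b)^{1/2}=(\lambda(b)/\kappa)^s$, so the derivatives of $h_b$ of order $l\le s$ are $O(\lambda(b)^{s+1-l})$. Thus

$$\|h_b\|_{C^s}=O(\lambda(b))\quad\text{uniformly in }b\in X. \tag{2.7}$$

*Step 2 (Bounded overlap).* Choose $b_1,b_2,\dots$ in $X$ as follows. Among the points not covered by $b_1,\dots,b_{j-1}$, take $b_j$ with $\varphi(b_j)$ at least half the supremum of $\varphi$ over these points. Stop if no such point is left. Write $\lambda_j=\lambda(b_j)$. For $i<j$ we have $\varphi(b_j)\le2\varphi(b_i)$, and $b_i$ does not cover $b_j$.

Fix $j$, and let $I$ be the set of $i\le j$ for which $S(b_i)$ meets $S(b_j)$. For $i\in I$,
$$|b_i-b_j|\le12\lambda_i+12\lambda_j\le36\lambda_i .$$
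Let $T_\psi$ be the Taylor polynomial of $\psi$ of degree $n-1$ at $b_j$, so that $|\psi(x)-T_\psi(x)|\le2^{n-1}|x-b_j|^n$ on $D$. Then
$$W=\{x\in D:T_\psi(x)>2^{n-1}|x-b_j|^n\text{ for all }\psi\in\Psi\}$$
is contained in $U$. By (2.4) and (2.5), for $i\in I$ and $\psi\in\Psi$,
$$\psi(b_i)\ge\eta^{n-1}\varphi(b_i)>(72\kappa)^n\varphi(b_i)\ge2^n|b_i-b_j|^n .$$
So $b_i\in W$ for all $i\in I$.

Since $n$ is even, (S) applies to $W$ with $x^0=b_j$, and the bound $M$ depends only on $k$ and $s$. Suppose that $i<i'$ belong to $I$ and that $b_i$ and $b_{i'}$ lie in the same subset. They are then joined by a path in
$$U\cap B(b_j,72\lambda_i)\subset U\cap B(b_i,108\lambda_i).$$
So $b_i$ covers $b_{i'}$, a contradiction. Hence $I$ has at most $M$ elements.

*Step 3 (Assembly).* By Step 2 we can give each $b_j$, in turn, one of $M$ labels so that balls $S(b_j)$ with the same label are disjoint. The centres lie in $D$. Therefore $\lambda_j\to0$ if the sequence is infinite, and the rule for choosing $b_j$ shows that every point of $X$ is eventually covered.

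For each label, sum the functions $h_{b_j}$ carrying that label. By (2.7) and the disjointness of the supports, the sum converges in $C^s$. It coincides with $h_{b_j}$ on $S(b_j)$. By Step 1, these $M$ sums separate all close pairs of the given type. ∎

**LEMMA 2.4.** *There is a finite family $\mathcal H\subset C^s(R^2)$ satisfying (2.1).*

P r o o f. Let $\mathcal H_0$ consist of the functions $\pm h$ and $\pm h+\varphi_i$, where $h$ ranges over the family of Lemma 2.3. Suppose that $h$ separates $a\in\Omega_+$ and $b\in\Omega_-$.

If $|h(a)|\ge\varphi(a)$, one of $\pm h$ satisfies the inequalities in (2.1). Otherwise we may choose the sign so that $h(b)\le-\varphi(b)$ and $h(a)\ge0$. Then $h+\varphi_i$ satisfies them, where $\varphi_i(b)=\varphi(b)$. Thus $\mathcal H_0$ takes care of all pairs that are close in one order or the other.

Partition $\Omega_+$ according to the set $\{h\in\mathcal H_0:h(a)\ge\varphi(a)\}$, and $\Omega_-$ according to the set $\{h\in\mathcal H_0:h(b)\le0\}$. Let $A\subset\Omega_+$ and $A'\subset\Omega_-$ be two of the finitely many nonempty classes. If their defining sets intersect, a common member serves for all pairs in $A\times A'$.

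If they do not, then no pair in $A\times A'$ is close in either order. Hence
$$\varphi(a)\le(C/\kappa)^n\operatorname{dist}(a,A')^n\qquad\text{for }a\in A.$$
Let $\Delta$ be the regularized distance to the closure of $A'$ [14, Ch. VI, Theorem 2]. It is comparable to $d=\operatorname{dist}(\cdot,A')$, it is smooth where $d>0$, and its derivatives of order $l$ are $O(d^{1-l})$ there. So $\Delta^n$ belongs to $C^{n-1}(R^2)\subset C^s(R^2)$ and vanishes on $A'$. A large multiple of $\Delta^n$ serves for all pairs in $A\times A'$. ∎

We can now prove the representation theorem.

**THEOREM 2.5.** *Let $s\ge1$ be finite, and let $f$ be a continuous selection of $f_1,\dots,f_m\in C^{4s}(R^2)$ on a closed disc $D$. Then on $D$ the function $f$ is a max-min of finitely many functions in $C^s(R^2)$, whose number is bounded in terms of $m$ and $s$. In particular, every piecewise $C^{4s}$ function of two variables is $C^s$-representable at every point.*

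P r o o f. It suffices to find a finite family $\mathcal G\subset C^s(R^2)$ such that

$$\text{for all }a,b\in D\ \text{ some }g\in\mathcal G\text{ satisfies }\ g(a)\ge f(a),\ \ g(b)\le f(b). \tag{2.8}$$

For then
$$f=\max_{a\in D}\ \min\{g\in\mathcal G:g(a)\ge f(a)\},$$
and only finitely many distinct minima occur.

For each partition of $\{1,\dots,m\}$ into nonempty sets $P$ and $P'$, take as the functions $\varphi_i$ the differences $f_l-f_{l'}$ with $l\in P$, $l'\in P'$. Let $\Omega_+$ be the set of points of $\Omega$ at which $f=f_l$ for some $l\in P$. Define $\Omega_-$ in the same way using $P'$. These two sets are disjoint, are closed in $\Omega$, and cover $\Omega$. So both are relatively open.

Let $\mathcal H_P$ be the family given by Lemma 2.4, enlarged by the differences $f_l-f_{l'}$. Let $\mathcal G$ consist of all the functions $f_j$ and $f_j+mh$, where $h\in\mathcal H_P$ for some $P$. All the counts made above depend only on $m$ and $s$.

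To check (2.8), let $f(a)=f_i(a)$ and $f(b)=f_j(b)$. If $\delta=f_i(a)-f_j(a)\le0$, take $g=f_j$. Otherwise the numbers $f_l(a)$ leave a gap of length at least $\delta/m$ between $f_j(a)$ and $f_i(a)$. Let $P$ contain the indices above this gap and $P'$ those below it. Then $i\in P$, $j\in P'$, $\varphi(a)\ge\delta/m$ and $a\in\Omega_+$.

If $b\in\Omega$, then $b\in\Omega_-$. If $b\notin\Omega$, one of the differences $f_l-f_{l'}$ is nonpositive at $b$. In both cases some $h\in\mathcal H_P$ satisfies $h(a)\ge\varphi(a)$ and $h(b)\le0$. Then $g=f_j+mh$ satisfies (2.8).

The last assertion follows by cutting off the pieces outside a small disc and applying Lemma 2.1. ∎

## 3. Nonrepresentability

In this section the coordinates in $R^3$ are $x,y,z$. Give them the *weights* $6,7,8$, so that $x^iy^jz^k$ has weight $6i+7j+8k$. The weight of a polynomial is the largest weight of its monomials. Let $V$ be the finite-dimensional space of real polynomials of weight at most $50$.

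We first construct a piecewise polynomial function whose pieces lie in $V$, but which cannot be approximated by max-mins of a bounded number of members of $V$. Scaling then turns it into a smooth counterexample.

Consider the polynomials in $T$
$$F(T)=T^3+xT^2+yT+z,\qquad G(T)=T^6-1-x .$$
The remainder of $G$ on division by $F$ is $r(T)=r_2T^2+r_1T+r_0$, where
$$\begin{aligned}r_2&=x^4-3x^2y+y^2+2xz,\\ r_1&=x^3y-2xy^2-x^2z+2yz,\\ r_0&=x^3z-2xyz+z^2-x-1 .\end{aligned}$$
Define
$$p=r_1^2-4r_0r_2,\qquad q=\prod_{G(\tau)=0}F(\tau).$$

The weights of $r_2,r_1,r_0$ are $24,25,26$, so $p\in V$. Give a root $\tau$ of $G$ the weight $1$. Then $q=\prod_{\omega^6=1}F(\omega\tau)$ is a real polynomial in $x,y,z$ and $\tau^6=1+x$, of weight at most $48$. So $q\in V$.

The surface $q=0$ is parametrized by the common root $t$ of $F$ and $G$:
$$\sigma(t,y)=(x,y,z),\qquad x=t^6-1,\quad z=-t^3-xt^2-yt .$$
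In formulas involving $t$ and $y$, the letter $x$ abbreviates $t^6-1$. We give $t$ and $y$ the weights $1$ and $7$. Then $g\circ\sigma$ has weight at most $50$ for each $g\in V$.

At the point $\sigma(t,y)$ we have $r(t)=0$. Hence

$$p\circ\sigma=Y^2,\qquad\text{where }\ Y(t,y)=r'(t)=2r_2t+r_1 . \tag{3.1}$$

Substituting for $z$ gives

$$Y=-2xy^2+(x^3-5x^2t-6xt^2-2t^3)\,y+2x^4t+x^3t^2-3x^2t^3-4xt^4 , \tag{3.2}$$

a polynomial of weight $25$.

**LEMMA 3.1.** *The polynomial $Y$ is irreducible over the complex numbers. For every real $t>1$ it has two simple real zeros $y$.*

P r o o f. The coefficients of $y^2$ and $y$ in (3.2) have no common zero, because $x=0$ implies $t\ne0$. The discriminant of (3.2) with respect to $y$ is
$$x^6+6x^5t+21x^4t^2+32x^3t^3+24x^2t^4+24xt^5+4t^6=S^2+48xt^5,$$
where $S=x^3+3x^2t+6xt^2-2t^3$. It is positive for $t>1$.

Suppose it were the square of a polynomial $S_1(t)$. Then $(S_1-S)(S_1+S)=48xt^5$ would be a nonzero polynomial of degree $11$. But one of the two factors has degree at least $\deg S=18$, which is impossible. ∎

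We next describe the self-intersections of the surface. Let $\zeta$ and $\omega$ range over the sixth roots of unity different from $1$, and put
$$y_\zeta(t)=-(1+\zeta)tx-(1+\zeta+\zeta^2)t^2 .$$
At the point $\sigma(t,y)$ we have $G(T)=T^6-t^6$ and

$$F(\zeta t)=(\zeta-1)\,t\,(y-y_\zeta(t)). \tag{3.3}$$

For $y=y_\zeta(t)$ the roots of $F$ are therefore $t$, $\zeta t$ and $t''=-x-t-\zeta t$. Moreover,
$$y_{1/\zeta}(\zeta t)=y_\zeta(t),\qquad\sigma(\zeta t,y_\zeta(t))=\sigma(t,y_\zeta(t)).$$
At such a point $r(T)=r_2(T-t)(T-\zeta t)$ and $r(t'')=G(t'')$. Solving for $r_2$ at generic $t$, we obtain the polynomial identity

$$Y_\zeta(t):=Y(t,y_\zeta(t))=(1-\zeta)\,t\prod_{\omega\ne\zeta}\big(x+(1+\zeta+\omega)t\big). \tag{3.4}$$

The product has four factors, so $Y_\zeta$ has degree $25$. Since $r'(\zeta t)=-r'(t)$ at these points,

$$Y_{1/\zeta}(\zeta t)=-Y_\zeta(t). \tag{3.5}$$

Thus $Y$ takes opposite values at two parameter points with the same image. The next lemma is the key to the construction. It says that a member of $V$ which vanishes on the curve $\sigma(\{Y=0\})$ vanishes on it doubly within the surface.

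**LEMMA 3.2.** *If $g\in V$ and $Y$ divides $g\circ\sigma$, then $g\circ\sigma=\beta Y^2$ for a constant $\beta$.*

P r o o f. Write $g\circ\sigma=YH$. Then $H$ has weight at most $25$. So $H$ has degree at most $3$ in $y$, and $H_\zeta(t)=H(t,y_\zeta(t))$ has degree at most $25$. The function $g\circ\sigma$ takes equal values at parameter points with the same image. Hence (3.5) gives

$$H_{1/\zeta}(\zeta t)=-H_\zeta(t). \tag{3.6}$$

We claim that $H_\zeta$ vanishes at every zero of $Y_\zeta$. At $t=0$, (3.6) reads $H(0,0)=-H(0,0)$.

Now let $x+(1+\zeta+\omega)t=0$ with $\omega\ne\zeta$, and put $y=y_\zeta(t)$. Then $t\ne0$, and the roots of $F$ are the three distinct numbers $t,\zeta t,\omega t$, all of which are roots of $G$. By (3.3) and (3.6), any two of the three numbers
$$H(t,y),\qquad H(\zeta t,y),\qquad H(\omega t,y)$$
are opposite. So all three vanish, and the claim follows.

The zeros of $Y_\zeta$ are simple. Indeed, the factors in (3.4) have pairwise no common zero. A double zero of $t^6-1+\alpha t$ would give $\alpha=-6t^5$ and $t^6=-1/5$, hence $\alpha^6=-6^6/5^5$. This is impossible for the algebraic integer $\alpha=1+\zeta+\omega$.

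Comparing degrees, and using (3.5) and (3.6), we get
$$H_\zeta=c_\zeta Y_\zeta,\qquad c_\zeta=c_{1/\zeta},$$
for some constants $c_\zeta$. We show that these constants are equal.

We have
$$y_\zeta-y_\omega=-(\zeta-\omega)\,t\,\big(x+(1+\zeta+\omega)t\big),\qquad\prod_{\omega\ne\zeta}(\zeta-\omega)=\frac{6}{\zeta(\zeta-1)} .$$
Hence
$$\frac{H_\zeta}{\prod_{\omega\ne\zeta}(y_\zeta-y_\omega)}=-\frac{d_\zeta}{6t^3},\qquad\text{where }\ d_\zeta=c_\zeta\,\zeta(1-\zeta)^2 .$$

Apply Lagrange interpolation in $y$, at the five nodes $y_\zeta$, to $H$ and to $yH$. The coefficient of $y^4$ in $H$ is zero, so $\sum d_\zeta=0$. The coefficient of $y^4$ in $yH$ is a polynomial in $t$, so $t^3$ divides $\sum d_\zeta y_\zeta$. Since
$$y_\zeta=(1+\zeta)t-(1+\zeta+\zeta^2)t^2-(1+\zeta)t^7,$$
we conclude that

$$\sum_\zeta d_\zeta\,\zeta^k=0,\qquad k=0,1,2. \tag{3.7}$$

Put $u_\zeta=d_\zeta\zeta^{-2}=c_\zeta(\zeta+\zeta^{-1}-2)$ and $u_1=0$. The function $u$ on the group of sixth roots of unity is invariant under inversion. By (3.7) its Fourier coefficients of orders $2,3,4$ vanish. So $u_\zeta=\beta_0+\beta(\zeta+\zeta^{-1})$ for some constants $\beta_0,\beta$, and $u_1=0$ gives $\beta_0=-2\beta$.

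Thus $c_\zeta=\beta$ for all $\zeta\ne1$. The polynomial $H-\beta Y$ has degree at most $3$ in $y$ and vanishes at the five distinct nodes $y_\zeta$. Therefore $H=\beta Y$. ∎

We now define the piecewise polynomial function. By Lemma 3.1 and (3.4) there is a real point $(t_0,y_0)$ such that
$$t_0>1,\qquad Y(t_0,y_0)=0,\qquad\partial_yY(t_0,y_0)\ne0,\qquad y_0\ne y_\zeta(t_0)\ \text{ for all }\zeta .$$
Let $w^0=\sigma(t_0,y_0)$. Near $w^0$ the functions $t=(1+x)^{1/6}$, $y$ and $F(t)$ are analytic coordinates on $R^3$, and we regard $Y=Y(t,y)$ as a function there.

By (3.3), $q$ equals $F(t)$ times a nonvanishing function near $w^0$. By (3.1), $p-Y^2$ vanishes where $F(t)=0$. Hence there are a small ball $B_0=B(w^0,\rho)$ and a constant $K$ such that $|p-Y^2|\le K|q|$ on $B_0$. Put
$$\varphi_1=p-Kq,\qquad\varphi_2=p+Kq,\qquad\varphi_3(w)=\rho^2-|w-w^0|^2,\qquad\varphi=\min_i\varphi_i .$$
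All three functions $\varphi_i$ belong to $V$.

The open set $\{\varphi>0\}$ lies in the interior of $B_0$. It does not meet $\{Y=0\}$, because $\varphi\le p-K|q|\le Y^2$ on $B_0$. Consequently
$$f_0(w)=\begin{cases}\varphi(w)&\text{if }\varphi(w)>0\text{ and }Y(w)>0,\\0&\text{otherwise}\end{cases}$$
is a continuous selection of $0,\varphi_1,\varphi_2,\varphi_3$ on $R^3$, supported in $B_0$.

On the surface we have $\varphi_1=\varphi_2=Y^2$. So for real $(t,y)$ near $(t_0,y_0)$,

$$f_0(\sigma(t,y))>0\quad\text{if and only if}\quad Y(t,y)>0. \tag{3.8}$$

Below, $L$ denotes a fixed max-min expression in $k$ real arguments. It commutes with multiplication by positive numbers and with the sign function. It is $1$-Lipschitz in the maximum norm and extends continuously to $[-\infty,\infty]^k$.

**LEMMA 3.3.** *There are no $L$ and $P_{1\nu},\dots,P_{k\nu}\in V$, $\nu=1,2,\dots$, such that $L(P_{1\nu},\dots,P_{k\nu})\to f_0$ pointwise on $B_0$.*

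P r o o f. Suppose the contrary. Fix a norm on the finite-dimensional space $V\circ\sigma$, and write
$$P_{j\nu}\circ\sigma=\mu_{j\nu}Q_{j\nu},\qquad\mu_{j\nu}\ge0,\quad\|Q_{j\nu}\|=1 .$$
Along a subsequence, $Q_{j\nu}\to Q_j\in V\circ\sigma$ with $Q_j\ne0$, and $\mu_{j\nu}\to\mu_j\in[0,\infty]$.

At each real point near $(t_0,y_0)$ where no $Q_j$ vanishes, we obtain
$$f_0\circ\sigma=L(\mu_1Q_1,\dots,\mu_kQ_k).$$
At such points the sign of $f_0\circ\sigma$ is therefore determined by the signs of the $Q_j$.

By Lemma 3.1, each $Q_j$ not divisible by $Y$ has only finitely many zeros on the curve $Y=0$. Choose a real point $(t_1,y_1)$ of this curve, near $(t_0,y_0)$, at which none of these $Q_j$ vanishes. By Lemma 3.2, the remaining $Q_j$ are nonzero multiples of $Y^2$.

For small $\delta>0$, every $Q_j$ thus has the same strict sign at $(t_1,y_1+\delta)$ and at $(t_1,y_1-\delta)$. But $Y$ has opposite signs at these two points. This contradicts (3.8). ∎

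We now glue together rescaled copies of $f_0$.

**THEOREM 3.4.** *There is a continuous selection $f$ of four functions in $C^\infty(R^3)$ that is not $C^9$-representable at the origin. Equivalently, in no neighbourhood of the origin can $f$ be obtained by finitely many maxima and compositions with $C^9$ functions.*

P r o o f. For $0<\varepsilon\le1$ let
$$A_\varepsilon(x,y,z)=(\varepsilon^6x,\varepsilon^7y,\varepsilon^8z),\qquad\varphi_{i,\varepsilon}=\varepsilon^{50}\varphi_i\circ A_\varepsilon^{-1}.$$
Since $\varphi_i\in V$, the polynomials $\varphi_{i,\varepsilon}$ have coefficients bounded independently of $\varepsilon$.

Let $w^\nu=(2^{-\nu},0,0)$ for $\nu\ge1$. The balls $B(w^\nu,2^{-\nu-2})$ are disjoint. Choose $\chi_\nu\in C^\infty(R^3)$ supported in the $\nu$-th ball and equal to $1$ near $w^\nu$. Next choose $a_\nu>0$ so small that
$$\|a_\nu\chi_\nu\,\varphi_{i,\varepsilon}(\cdot-w^\nu)\|_{C^\nu}\le2^{-\nu}\qquad\text{for }i=1,2,3\text{ and all }\varepsilon\in(0,1].$$
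Finally choose $0<\varepsilon_\nu\le\min\{1,a_\nu/\nu\}$ so small that $\chi_\nu=1$ on $w^\nu+A_{\varepsilon_\nu}B_0$. Define
$$f_i(w)=\sum_\nu a_\nu\chi_\nu(w)\,\varphi_{i,\varepsilon_\nu}(w-w^\nu),\qquad f(w)=\sum_\nu a_\nu\varepsilon_\nu^{50}f_0\big(A_{\varepsilon_\nu}^{-1}(w-w^\nu)\big).$$

The functions $f_1,f_2,f_3$ are of class $C^\infty$. The terms of $f$ are continuous, have disjoint supports and are bounded by $2^{-\nu}$. So $f$ is a continuous selection of $0,f_1,f_2,f_3$.

Suppose that $f$ is $C^9$-representable at the origin. By Lemma 2.1, $f=L(g_1,\dots,g_k)$ near the origin, with $g_j\in C^9$. Expand $g_j$ at $w^\nu$ to degree $8$, and substitute $w^\nu+A_{\varepsilon_\nu}w$ with $w\in B_0$.

Since $|A_\varepsilon w|=O(\varepsilon^6)$, the remainder is $O(\varepsilon_\nu^{54})$. The monomials of weight at least $51$ contribute $O(\varepsilon_\nu^{51})$. Both bounds are uniform in $w\in B_0$ and in large $\nu$, because the derivatives of $g_j$ up to order $9$ are bounded near the origin. Hence

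$$\frac{g_j(w^\nu+A_{\varepsilon_\nu}w)}{a_\nu\varepsilon_\nu^{50}}=P_{j\nu}(w)+O(\varepsilon_\nu/a_\nu),\qquad P_{j\nu}\in V. \tag{3.9}$$

On the other hand, $f(w^\nu+A_{\varepsilon_\nu}w)=a_\nu\varepsilon_\nu^{50}f_0(w)$ for $w\in B_0$. Since $\varepsilon_\nu/a_\nu\to0$, it follows that $L(P_{1\nu},\dots,P_{k\nu})\to f_0$ uniformly on $B_0$. This contradicts Lemma 3.3. ∎

**REMARK 3.5.** In (3.9) we keep only the terms of weight at most $50$, and their coefficients may be unbounded as $\nu\to\infty$. This is why Lemma 3.3 must exclude all pointwise limits, and not merely exact representations by members of $V$.

## 4. Extensions

The two theorems determine the dimensions in which infinitely smooth pieces guarantee a representation of any prescribed finite order.

**COROLLARY 4.1.** *For $N\ge1$ the following statements are equivalent:*

(a) *$N\le2$;*

(b) *every piecewise $C^\infty$ function on $R^N$ is $C^s$-representable at every point, for every finite $s$;*

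(c) *every piecewise $C^\infty$ function on $R^N$ is $C^9$-representable at every point.*

P r o o f. Theorem 2.5 gives (b) for $N=2$. The case $N=1$ follows by adding a dummy variable and restricting to a line. Clearly (b) implies (c). For $N\ge3$, add dummy variables to the function of Theorem 3.4 to see that (c) fails. ∎

By Lemma 2.1, the same statements hold for the pointwise maxima of functions (1.1) treated in [7, Section 4], and for abs-normal forms of any depth [5]. In particular, in three variables the functions with a smooth abs-normal form are a proper subclass of the piecewise $C^\infty$ functions. In the plane, every problem with piecewise $C^4$ objective and constraint is locally of the type considered in [7].

The construction of Section 3 also gives information about polynomials. Put
$$f_\varepsilon=\varepsilon^{50}f_0\circ A_\varepsilon^{-1},\qquad\varepsilon>0 .$$
For $\varepsilon\le1$ these are continuous selections of four polynomials on $R^3$, with bounded degrees and coefficients.

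**COROLLARY 4.2.** (i) *The functions $f_\varepsilon$, $0<\varepsilon\le1$, cannot all be written as max-mins of polynomials whose number, degrees and coefficients are bounded independently of $\varepsilon$.*

(ii) *The function on $R^3\times R$ equal to $f_\varepsilon(w)$ for $\varepsilon>0$ and to $0$ for $\varepsilon\le0$ is a continuous selection of four polynomials. It is not a max-min of polynomials in $(w,\varepsilon)$.*

P r o o f. In (i), suppose that such representations exist. Along some sequence $\varepsilon\downarrow0$ they all use the same expression $L$. Each polynomial $g$ occurring in them satisfies
$$\varepsilon^{-50}g(A_\varepsilon w)=P(w)+O(\varepsilon)\quad\text{on }B_0,$$
with $P\in V$ depending on $g$ and $\varepsilon$, and with a uniform error bound. This contradicts Lemma 3.3.

In (ii), continuity follows from the boundedness of $f_0$. The functions $\varphi_{i,\varepsilon}(w)$ are polynomials in $(w,\varepsilon)$, because $\varphi_i\in V$. A representation by polynomials in $(w,\varepsilon)$ would give representations of the kind excluded by (i). ∎

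Part (i) says that in three variables the size of a max-min representation cannot be controlled by the number, degrees and coefficients of the pieces. It does not decide the Pierce–Birkhoff conjecture for $N=3$, which concerns one function at a time.

## 5. Conclusions

We have determined the dimensions in which piecewise $C^\infty$ functions are, for every finite $s$, locally $C^s$ compositions of max-type functions. In one and two variables this always holds, and pieces of class $C^{4s}$ suffice. From three variables on it fails, already for four pieces and $s=9$.

Some cases are not settled here. In the plane, the number of functions produced by Theorem 2.5 grows with $s$, so we do not obtain a representation of class $C^\infty$. We have not tried to optimize the order $4s$. In three variables, Theorem 3.4 says nothing about $s\le8$. In particular, it places no restriction on methods that, like the one in [7], need only $C^1$ data.

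## References

[1] BARTELS S.G., KUNTZ L., SCHOLTES S. Continuous selections of linear functions and nonsmooth critical point theory. *Nonlinear Anal.* **24** (1995), 385–407.

[2] BASU S., POLLACK R., ROY M.-F. Algorithms in Real Algebraic Geometry, 2nd ed., Chapters 5 and 11. Springer, Berlin, 2006.

[3] BIRKHOFF G., PIERCE R.S. Lattice-ordered rings. *An. Acad. Brasil. Ci.* **28** (1956), 41–69.

[4] FEFFERMAN C., PHONG D.H. On positivity of pseudo-differential operators. *Proc. Nat. Acad. Sci. USA* **75** (1978), 4673–4674.

[5] GRIEWANK A., WALTHER A. First- and second-order optimality conditions for piecewise smooth objective functions. *Optim. Methods Softw.* **31** (2016), 904–930.

[6] HENRIKSEN M., ISBELL J.R. Lattice-ordered rings and function rings. *Pacific J. Math.* **12** (1962), 533–565.

[7] KIWIEL K.C. A method of feasible directions for certain quasi-differentiable inequality constrained minimization problems. *Control Cyb.* **19** (1990), No. 1–2.

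[8] LAI Z., LIM L.-H. Pierce–Birkhoff conjecture is true for splines. arXiv:2507.07976, 2025.

[9] LAI Z., LIM L.-H., REN J. Pierce–Birkhoff conjecture is false. arXiv:2609.10420, 2026.

[10] MADDEN J.J. Pierce–Birkhoff rings. *Arch. Math.* **53** (1989), 565–570.

[11] MAHÉ L. On the Pierce–Birkhoff conjecture. *Rocky Mountain J. Math.* **14** (1984), 983–985.

[12] NOUIEHED M., PANG J.-S., RAZAVIYAYN M. On the pervasiveness of difference-convexity in optimization and statistics. *Math. Programming* **174** (2019), 195–222.

[13] SCHOLTES S. Introduction to Piecewise Differentiable Equations. Springer, New York, 2012.

[14] STEIN E.M. Singular Integrals and Differentiability Properties of Functions. Princeton University Press, Princeton, 1970.
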